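# AN ELEMENTARY PROOF OF WOODFORD'S THEOREM ON LEARNING TWO-STATE SUNSPOT EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

Woodford (1990) studied a truncated Robbins–Monro learning rule in an overlapping generations economy with bounded, nondegenerate taste shocks. He showed that, when the sunspot has two states and the stationary equilibria are regular, learning converges with probability one to an equilibrium of positive index. If the monetary steady state has negative index, the limit is therefore a sunspot equilibrium. This paper gives a short, self-contained proof under the same assumptions. Convergence is obtained by applying Green's theorem to a polygon that follows the agents' estimates. Unstable equilibria are excluded by redrawing a single taste shock.

KEYWORDS: Sunspots, learning, stochastic approximation, Green's theorem.

A SUNSPOT EQUILIBRIUM requires agents to agree on the meaning of a signal that has no bearing on fundamentals. Woodford (1990) showed that such agreement can emerge from statistical learning in the monetary economy of Azariadis (1981). His main result, Proposition 4 of that paper, concerns a two-state sunspot. Unlike local stability results such as those of Evans and Honkapohja (1994), it holds from all initial beliefs, including exact belief in the steady state.

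The original proof has several layers. Ljung's (1975, 1977) convergence theorem reduces the problem to a differential equation. An extension of the Poincaré–Bendixson theorem and Bendixson's criterion describe the limit sets of that equation. Ljung's instability theorem, whose proof must be adapted to dependent shocks, excludes saddle points. Existence of the equilibria comes from the Poincaré–Hopf theorem, as in Azariadis and Guesnerie (1982).

Later work offers other tools. The limit set of a stochastic approximation is chain recurrent (Benaïm (1996)), and for an area-decreasing planar flow such a set consists of equilibria (Benaïm (1999), Benaïm and Hirsch (1999)). This is the closest earlier treatment of the convergence problem. Anikushin (2026) derives a much more general form of the second fact from Čech cohomology. The standard theorems on avoiding saddles (Pemantle (1990), Raimond and Tarrès (2023, Theorem 2.2.4)) require at least a Hölder continuous derivative, whereas Woodford's vector field is only $C^1$. Qiu, Ma, Milzarek, and Zhang (2026) treat $C^1$ fields by a Lyapunov–Perron construction, but their initial condition must be drawn from a density.

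The proof given here uses none of these results. It rests on two observations. First, for a planar field with negative divergence on a rectangle, the circulation around any closed polygon is at most a constant times the total absolute flux across it. Once the noise has been averaged out, the learning path has finite total absolute flux, and this forces the drift to vanish. Second, two histories that differ in one suitably chosen taste shock cannot both remain near a saddle. But any event is almost insensitive to a single late shock, so the event of remaining there has probability zero.

No limit set theory, invariant manifold, or index theorem is needed. Beyond calculus, linear algebra, and basic measure theory, we use Green's theorem for a simple polygon, the convergence of $L^2$-bounded martingales, and Kronecker's lemma.

Several devices are borrowed. Absorbing the tail sum of the noise into the state is standard (Kushner and Yin (2003)), and Qiu et al. (2026) use the same device for the linearized recursion. Proving instability with an indefinite quadratic form goes back to Lyapunov. The negative divergence of the field is Woodford's observation. Arguments from Green's theorem in planar dynamics descend from Bendixson; see also Olech (1963) and Bright (2013). What we believe to be new is the inequality of Lemma 1 as a tool for studying the learning path directly, together with the argument that redraws one shock.

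Section 1 describes the economy. Section 2 describes learning and states two properties of it, which are proved in full in the Appendix. Section 3 proves Woodford's theorem. Section 4 records some by-products, and Section 5 concludes.

## 1. STATIONARY EQUILIBRIA OF THE MONETARY ECONOMY

An agent born in period $t$ supplies labor $n$ when young, saves the proceeds as money, and consumes $c$ when old. Utility is $u(c)-v(n)+\varepsilon_t n$, and the taste shock $\varepsilon_t$ is seen only after $n$ is chosen. Output equals labor and the money stock is fixed, so the gross return on money is the ratio of successive labor supplies. Agents observe a sunspot $s_t\in\{1,\dots,m\}$. The following assumptions are Woodford's and hold throughout.

ASSUMPTION (A): *The functions $u$ and $v$ are $C^2$ on $(0,\infty)$ and $[0,\hat n)$ respectively, where $\hat n<\infty$. They satisfy $u'>0$, $u''<0$, $v'>0$, and $v''>0$. Moreover $u'(c)\to\infty$ as $c\to0$, and $v'(n)\to\infty$ as $n\to\hat n$.*

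ASSUMPTION (S): *The sunspot is a Markov chain with transition probabilities $\pi_{jk}>0$. The taste shocks are i.i.d., bounded, and independent of the sunspot process, with mean zero and positive variance.*

Let $q^*\gg0$ be the stationary distribution of the sunspot. A *stationary equilibrium* with valued money assigns a labor supply $n_j\in(0,\hat n)$ to each state in such a way that

$$
F_j(n)\equiv\sum_k\pi_{jk}\frac{n_k}{n_j}u'(n_k)-v'(n_j)=0\qquad(j=1,\dots,m).\tag{1.1}
$$

If all the $n_j$ are equal, (1.1) reduces to $u'=v'$, which has exactly one solution. The resulting vector $n^*$ is the *monetary steady state*. Every other zero of $F$ is a *sunspot equilibrium*. The *index* of an equilibrium is the sign of $\Delta(n)=(-1)^m\det DF(n)$.

The field $F$ is $C^1$, and differentiation gives

$$
D_jF_j(n)=\pi_{jj}u''(n_j)-\sum_{k\ne j}\pi_{jk}\frac{n_k}{n_j^2}u'(n_k)-v''(n_j)<0.\tag{1.2}
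$$

## 2. THE LEARNING PROCESS

Agents keep a vector $n_t=(n_{1t},\dots,n_{mt})$ of estimates of the best labor supply in each state. They confine it to a box $X=[\underline n,\bar n]^m$, where $0<\underline n<\bar n<\hat n$. Woodford's hypothesis on these bounds implies the following condition, which we also maintain throughout.

ASSUMPTION (B): *For $n\in X$, $F_j(n)>0$ if $n_j=\underline n$, and $F_j(n)<0$ if $n_j=\bar n$.*

Such bounds always exist. On the lower face $F_j\ge\pi_{jj}u'(\underline n)-v'(\underline n)$, and on the upper face $F_j\le u'(\underline n)-v'(\bar n)$. It thus suffices to take $\underline n$ small and then $\bar n$ close to $\hat n$. By (B), every zero of $F$ in $X$ is interior.

Let $q_{jt}$ be the fraction of $s_0,\dots,s_{t-1}$ that equal $j$, and fix $h>0$. If $s_{t-1}=j$ and $s_t=k$, the realized return on money is $R_t=n_{k,t-1}/n_{j,t-2}$. Agents then add

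$$
\frac{h}{t\,q_{j,t-1}}\left[R_tu'(R_tn_{j,t-1})-v'(n_{j,t-1})+\varepsilon_{t-1}\right]
$$

to their $j$th estimate and truncate the result to $[\underline n,\bar n]$. This is Woodford's rule (2.4). The sign attached to the shock is immaterial, since $-\varepsilon_t$ also satisfies (S). In the first two periods, and in the at most $m$ periods in which the denominator vanishes, $n_t$ may be any point of $X$ determined measurably by the history to date. In particular, initial beliefs are arbitrary.

To write the rule in vector form, let $e_j$ be the $j$th unit vector, $\Pi$ the projection onto $X$, and $\chi_t^{jk}$ the indicator of $\{s_{t-1}=j,\ s_t=k\}$. Put

$$
w_t^{jk}=\frac{\chi_t^{jk}}{q_{j,t-1}},\qquad
G_{jk}(x,y)=\left[\frac{x_k}{y_j}\,u'\!\left(\frac{x_jx_k}{y_j}\right)-v'(x_j)\right]e_j .
$$

Once all the frequencies are positive,

$$
n_t=\Pi\Big(n_{t-1}+\frac ht\sum_{j,k}w_t^{jk}\big[G_{jk}(n_{t-1},n_{t-2})+\varepsilon_{t-1}e_j\big]\Big).\tag{2.1}
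$$

Each $G_{jk}$ is $C^1$, hence bounded and Lipschitz on $X\times X$, and $F(x)=\sum_{j,k}\pi_{jk}G_{jk}(x,x)$.

We need two facts about (2.1), both valid for every $m$. The first says that a small correction of the path removes the noise, the lag, and the truncation. Constants in $O(\cdot)$ may depend on the sample path.

PROPOSITION 1: *With probability one, $q_t\to q^*$, $n_t-n_{t-1}=O(1/t)$, and there is a sequence $z_t=n_t+O(t^{-1/3})$ such that, for all large $t$, $z_t\in X$ and*

$$
z_t-z_{t-1}=\frac ht\,F(n_{t-1}).\tag{2.2}
$$

PROPOSITION 2: *Let $x^0\in X$ be a zero of $F$ at which $DF$ has an eigenvalue with positive real part. There is a ball $N$ about $x^0$ such that the event "$n_t\in N$ for all large $t$" has probability zero.*

## 3. CONVERGENCE WITH TWO SUNSPOT STATES

In this section $m=2$. By (1.2), $\operatorname{div}F=D_1F_1+D_2F_2$ is negative on $X$. Writing $\operatorname{curl}F=D_1F_2-D_2F_1$, we may therefore define the finite constant

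$$
K=\max_X\frac{|\operatorname{curl}F|}{|\operatorname{div}F|}.
$$

LEMMA 1: *Let $\Gamma$ be a closed polygonal path in $X$, which may cross or retrace itself. Let $\tau$ be its unit tangent and $\nu$ a unit normal. Then*

$$
\int_\Gamma F\cdot\tau\,d\ell\ \le\ K\int_\Gamma|F\cdot\nu|\,d\ell.\tag{3.1}
$$

PROOF: If $\Gamma$ is simple, it bounds a region $\Omega\subset X$. Since the divergence has constant sign, two applications of Green's theorem give

$$
\Big|\int_\Gamma F\cdot\tau\,d\ell\Big|
=\Big|\iint_\Omega\operatorname{curl}F\Big|
\le K\Big|\iint_\Omega\operatorname{div}F\Big|
=K\Big|\int_\Gamma F\cdot\nu\,d\ell\Big|,
$$

which implies (3.1).

In general, insert vertices so that any two edges either coincide or meet at most in a common endpoint, and use induction on the number of edges. If the circuit passes through a vertex twice, it splits there into two closed paths with fewer edges, and both sides of (3.1) are additive. Otherwise it is either simple or a single edge traversed in both directions. In the last case the left side is zero. *Q.E.D.*

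LEMMA 2: *With probability one, $F(n_t)\to0$.*

PROOF: Take a sample path as in Proposition 1, and a date $T$ from which (2.2) holds and $z_t\in X$. Put $f_t=|F(n_t)|$. For $L>T$, apply Lemma 1 to the closed path $z_T,z_{T+1},\dots,z_L,z_T$, omitting edges of length zero.

The edge from $z_{t-1}$ to $z_t$ has length $(h/t)f_{t-1}$ and points in the direction of $F(n_{t-1})$. Along it $F=F(n_{t-1})+O(t^{-1/3})$, because $F$ is Lipschitz. It therefore contributes $(h/t)f_{t-1}^2+O(t^{-4/3})$ to the left side of (3.1), and $O(t^{-4/3})$ to the right side. The contributions of the closing edge are bounded independently of $L$. Letting $L\to\infty$, we obtain

$$
\sum_t f_t^2/t<\infty.\tag{3.2}
$$

Since $f_t-f_{t-1}=O(1/t)$, we have $|f_t^3-f_{t-1}^3|=O\big((f_t^2+f_{t-1}^2)/t\big)$, which is summable. Hence $f_t$ converges, and by (3.2) its limit is zero. *Q.E.D.*

Woodford's theorem uses one further hypothesis, his regularity condition:

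(R) At no stationary equilibrium $n\gg0$ does $DF(n)$ have an eigenvalue on the imaginary axis.

THEOREM (Woodford (1990, Proposition 4)): *Let $m=2$, and assume* (A), (S), (B), *and* (R). *For any $h>0$ and any initial beliefs, $n_t$ converges with probability one to a stationary equilibrium $n\gg0$ with $\Delta(n)>0$. In particular, such an equilibrium exists. If $\Delta(n^*)<0$, then sunspot equilibria exist, and with probability one the limit is one of them.*

PROOF: By (R), $\Delta\ne0$ at each zero of $F$. The zeros are therefore isolated, and only finitely many lie in $X$. By Lemma 2, the distance from $n_t$ to this finite set tends to zero with probability one. Since $n_t-n_{t-1}\to0$, the sequence converges to a single zero.

At a zero with $\Delta<0$, the $2\times2$ matrix $DF$ has negative determinant, and hence a positive eigenvalue. By Proposition 2, each of these finitely many zeros is the limit with probability zero. Thus $\Delta>0$ at the limit with probability one. An event of probability one is nonempty, so a zero with $\Delta>0$ exists. If $\Delta(n^*)<0$, every such zero differs from $n^*$ and is a sunspot equilibrium. *Q.E.D.*

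## 4. IRREGULAR EQUILIBRIA AND ADDITIONAL STATES

The results of this section are not needed for the theorem, and they do not assume (R).

COROLLARY 1: *If $m=2$ and $\Delta(n^*)<0$, then with probability one every limit point of $n_t$ is a sunspot equilibrium.*

PROOF: By Lemma 2 the limit points are zeros of $F$. Since $n^*$ is an isolated zero and $n_t-n_{t-1}\to0$, it can be a limit point only if it is the limit. Proposition 2 excludes this. *Q.E.D.*

COROLLARY 2: *Let $m$ be arbitrary.*

(a) *Suppose that $x\in X$, and that either $F(x)\neq0$ or $DF(x)$ has an eigenvalue with positive real part. Then $x$ has a neighborhood in which $n_t$ eventually remains with probability zero. This applies to $n^*$ if $\Delta(n^*)<0$.*

(b) *Suppose that the solutions of $\dot x=hF(x)$ approach a set $J$, uniformly over initial points in $X$. Then $\operatorname{dist}(n_t,J)\to0$ with probability one. When $m=2$, uniformity is not required.*

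PROOF: (a) If $F_j(x)\ne0$ and $n_t$ remains close to $x$, then (2.2) makes $z_{jt}$ unbounded, which is impossible. If $F(x)=0$, apply Proposition 2. If $\Delta(n^*)<0$, the polynomial $\det(\mu I-DF(n^*))$ is negative at $\mu=0$, and so has a positive root.

(b) By (B), solutions remain in $X$. Interpolate $z_t$ linearly, allowing time $1/t$ for step $t$. By (2.2) the resulting curve satisfies $\dot z=hF(z)+o(1)$. Fix $L$. By Gronwall's inequality, $z(\theta+L)$ is within $o(1)$, as $\theta\to\infty$, of the position at time $L$ of the solution started from $z(\theta)$. For large $L$ these positions are uniformly close to $J$, which proves the claim. When $m=2$, use Lemma 2 instead, noting that every zero of $F$ in $X$ lies in the closure of $J$. *Q.E.D.*

Since $q_t\to q^*$, part (a) yields Woodford's Theorem 2 and Proposition 5. Part (b) yields his Theorem 1 for $m=2$, and for other $m$ when the attraction is uniform.

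## 5. CONCLUSION

The proof separates the roles of the assumptions. Preferences make the divergence negative and allow bounds at which the drift points inward. The positive variance of the taste shock, however small, excludes saddles, and the shock need not have a density. The restriction to two states is essential to our use of Green's theorem, so the argument does not settle whether learning must converge when there are three or more.

## APPENDIX

Call a bounded sequence $a_t$ *negligible* if its partial sums $S_t$ are $O(t^{2/3})$. Finitely many terms may be changed or omitted without affecting this property. Linear combinations of negligible sequences are negligible, as is any sequence that is $O(t^{-1/3})$. Summation by parts,

$$
\sum_{r=l+1}^{t}a_rg_r=S_tg_t-S_lg_l-\sum_{r=l+1}^{t}S_{r-1}(g_r-g_{r-1}),
$$

gives two further properties of a negligible sequence $a_t$.

(N.1) If $g_t$ is bounded and $g_t-g_{t-1}=O(1/t)$, then $a_tg_t$ is negligible.

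(N.2) The series $\sum_r a_r/r$ converges, and $\sum_{r>t}a_r/r=O(t^{-1/3})$.

LEMMA 3: *With probability one, $q_t\to q^*$, and the sequences $w_t^{jk}-\pi_{jk}$ and $w_t^{jk}\varepsilon_{t-1}$ are negligible.*

PROOF: Uniformly bounded martingale differences $a_t$ are negligible with probability one. Indeed, the martingale $\sum_{r\le t}a_r/r^{2/3}$ is bounded in $L^2$, so it converges, and Kronecker's lemma gives $S_t=o(t^{2/3})$. By (S), this applies to

$$
\chi_t^{jk}\varepsilon_{t-1}\qquad\text{and}\qquad\chi_t^{jk}-\pi_{jk}1\{s_{t-1}=j\}.
$$

Summing the second sequence over $j$ and over dates gives $q_t(I-\pi)=O(t^{-1/3})$. The map $q\mapsto q(I-\pi)$ has kernel spanned by $q^*$, so it is injective on vectors whose entries sum to zero. Hence $q_t-q^*=O(t^{-1/3})$. This says that $1\{s_{t-1}=j\}-q_j^*$ is negligible, and therefore so is $\chi_t^{jk}-q_j^*\pi_{jk}$. It also gives $w_t^{jk}=\chi_t^{jk}/q_j^*+O(t^{-1/3})$, and the lemma follows. *Q.E.D.*

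PROOF OF PROPOSITION 1: Take a sample path as in Lemma 3. The weights and shocks are bounded, so (2.1) gives $n_t-n_{t-1}=O(1/t)$. The argument of $\Pi$ in (2.1) can then be written as $n_{t-1}+(h/t)[F(n_{t-1})+\xi_t]$, where

$$
\xi_t=\sum_{j,k}(w_t^{jk}-\pi_{jk})\,G_{jk}(n_{t-1},n_{t-1})+\sum_{j,k}w_t^{jk}\varepsilon_{t-1}e_j+O(1/t).
$$

By (N.1), $\xi_t$ is negligible. Define $z_t=n_t+h\sum_{r>t}\xi_r/r$. By (N.2), $z_t=n_t+O(t^{-1/3})$. Moreover

$$
z_t-z_{t-1}=\frac htF(n_{t-1})+b_t,
$$

where $b_t$ is the displacement caused by $\Pi$. It remains to show that the path eventually stays away from the boundary.

Fix $j$. By (B) and compactness there is $\delta>0$, with $\underline n+2\delta<\bar n$, such that $F_j(n)\ge\delta$ whenever $n\in X$ and $n_j\le\underline n+2\delta$. Suppose that $t$ is large and $z_{j,t-1}\le\underline n+\delta$. Then $n_{j,t-1}\le\underline n+2\delta$. The upper bound cannot be reached in one step, so $b_{jt}\ge0$ and

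$$
z_{jt}\ge z_{j,t-1}+h\delta/t.
$$

Since $\sum1/t=\infty$, the sequence $z_{jt}$ exceeds $\underline n+\delta$ infinitely often. It increases whenever it is below that level, and its steps tend to zero. Hence $\liminf z_{jt}\ge\underline n+\delta$. In the same way, $\limsup z_{jt}<\bar n$. Thus $z_t$ and $n_t$ are interior to $X$ for all large $t$, and then $b_t=0$. *Q.E.D.*

PROOF OF PROPOSITION 2: Write $A=DF(x^0)$.

*Step 1: A quadratic form.* Decompose $x=x_++x_-$, where $x_+$ lies in the invariant subspace belonging to the eigenvalues of $A$ with positive real part, and $x_-$ lies in the one belonging to the other eigenvalues. Choose a state $i$ with $(e_i)_+\ne0$. Take $\lambda>0$ smaller than every positive real part, put $B=A-\lambda I$, and define

$$
\psi(x)=\int_0^\infty\Big(|e^{-\theta B}x_+|^2-\kappa\,|e^{\theta B}x_-|^2\Big)\,d\theta .
$$

Both terms decay exponentially. Choose $\kappa>0$ so small that $\psi(e_i)>0$. Differentiating $\psi(e^{\sigma B}x)$ at $\sigma=0$ gives $D\psi(x)Bx=|x_+|^2+\kappa|x_-|^2$. Since $D\psi(x)x=2\psi(x)$, there is $c>0$ such that

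$$
D\psi(x)Ax\ge2\lambda\psi(x)+c|x|^2\qquad\text{for all }x.\tag{a.1}
$$

At a planar saddle, $\psi$ is simply a weighted difference of the squared coordinates along the two eigenvectors.

From now on fix a sunspot path along which $q_t\to q^*$ and every $w_t^{jk}-\pi_{jk}$ is negligible. By Lemma 3 and independence, it suffices to prove the proposition conditionally on each such path, with a ball $N$ that does not depend on the path.

*Step 2: Two histories separate.* We claim that there are a ball $N$ about $x^0$, interior to $X$, and a date $T_0$ with the following property. *If $T\ge T_0$ and $s_{T-1}=i$, two shock sequences that differ in $\varepsilon_{T-1}$ and nowhere else cannot both keep the estimates in $N$ for all $t\ge T$.*

In this step, $o(1)$ denotes a quantity that can be made as small as desired by taking $N$ small and then $T_0$ large, uniformly in $t\ge T\ge T_0$ and in the shocks. We take $T_0$ large enough that $w_t^{jk}\le2/q_j^*$ for $t\ge T_0$. The required size of $N$ is then independent of the sunspot path.

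Suppose that both paths, $n_t$ and $n_t'$, remain in $N$ from date $T$, and put $d_t=n_t'-n_t$. Neither is truncated at any date $t\ge T$. Hence $d_{T-1}=0$, $d_T$ is a nonzero multiple of $e_i$, and for $t>T$ the shocks cancel:

$$
d_t-d_{t-1}=\frac ht\sum_{j,k}w_t^{jk}\big[G_{jk}(n'_{t-1},n'_{t-2})-G_{jk}(n_{t-1},n_{t-2})\big].\tag{a.2}
$$

We first dispose of the lag. By (a.2), $|d_t-d_{t-1}|\le(C/t)(|d_{t-1}|+|d_{t-2}|)$ for a constant $C$. If $T_0\ge6C$, induction starting from $d_{T-1}=0$ gives

$$
|d_t-d_{t-1}|\le\frac{3C}{t}|d_{t-1}|\qquad\text{and}\qquad|d_{t-1}|\le2|d_t|\qquad(t>T).\tag{a.3}
$$

Thus $d_{t-2}=d_{t-1}+o(1)|d_{t-1}|$ for $t\ge T+2$. Let $A_{jk}$ be the derivative of $x\mapsto G_{jk}(x,x)$ at $x^0$, and put $A_t=\sum_{j,k}w_t^{jk}A_{jk}$. Since $DG_{jk}$ is continuous, (a.2) becomes

$$
d_t-d_{t-1}=\frac ht\big[A_td_{t-1}+o(1)|d_{t-1}|\big]\qquad(t\ge T+2).
$$

Next we remove the fluctuations in $A_t$, by a change of variables of the kind used by Qiu et al. (2026). The sequence $A_t-A$ is negligible, so $M_t=h\sum_{r>t}(A_r-A)/r$ tends to zero by (N.2). It depends only on the sunspot path. Put $y_t=(I+M_t)d_t$. For $t\ge T+2$,

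$$
\begin{aligned}
y_t-y_{t-1}&=(I+M_t)(d_t-d_{t-1})-\frac ht(A_t-A)d_{t-1}\\
&=\frac ht\big[Ay_{t-1}+o(1)|y_{t-1}|\big].
\end{aligned}
$$

For $N$ small and $T_0$ large, (a.1) now gives

$$
\begin{aligned}
\psi(y_t)&=\psi(y_{t-1})+\frac ht\big[D\psi(y_{t-1})Ay_{t-1}+o(1)|y_{t-1}|^2\big]\\
&\ge\Big(1+\frac{2h\lambda}{t}\Big)\psi(y_{t-1})\qquad(t\ge T+2).
\end{aligned}
$$

By (a.3), $y_{T+1}=d_T+o(1)|d_T|$. Since $\psi(e_i)>0$, it follows that $\psi(y_{T+1})>0$. Hence $\psi(y_t)\to\infty$. This contradicts the boundedness of $y_t$ and proves the claim.

*Step 3: Redrawing one shock.* Fix $T_1\ge T_0$, and let $E$ be the set of shock sequences for which $n_t\in N$ for all $t\ge T_1$. Given $\eta>0$, choose a set $H$ that depends on only finitely many shocks and satisfies $P(E\triangle H)<\eta$. This is possible for every event in a product $\sigma$-field. State $i$ occurs infinitely often, so there is $T\ge T_1$ such that $s_{T-1}=i$ and $H$ does not depend on $\varepsilon_{T-1}$.

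Obtain $\varepsilon'$ from the shock sequence $\varepsilon$ by redrawing $\varepsilon_{T-1}$ independently. The two sequences have the same distribution. They differ with a probability $p$ that does not depend on $T$, and $p>0$ because the shock has positive variance.

The event $\{\varepsilon\in H,\ \varepsilon'\ne\varepsilon\}$ has probability $pP(H)$. On this event both sequences belong to $H$, and by Step 2 at least one does not belong to $E$. Therefore

$$
pP(H)\le2P(H\setminus E)<2\eta,
$$

and so $P(E)<\eta+2\eta/p$. Since $\eta$ is arbitrary, $P(E)=0$. Taking the union over $T_1$ completes the proof. *Q.E.D.*

## REFERENCES

ANIKUSHIN, M. (2026): "On the Bendixson Criterion for Attractors of Dynamical Systems in Metric Spaces," arXiv:2611.10918.

AZARIADIS, C. (1981): "Self-fulfilling Prophecies," *Journal of Economic Theory*, 25, 380–396.

AZARIADIS, C., AND R. GUESNERIE (1982): "Prophéties Créatrices et Persistance des Théories," *Revue Économique*, 33, 787–806.

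BENAÏM, M. (1996): "A Dynamical System Approach to Stochastic Approximations," *SIAM Journal on Control and Optimization*, 34, 437–472.

——— (1999): "Dynamics of Stochastic Approximation Algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics 1709. Berlin: Springer, 1–68.

BENAÏM, M., AND M. W. HIRSCH (1999): "Mixed Equilibria and Dynamical Systems Arising from Fictitious Play in Perturbed Games," *Games and Economic Behavior*, 29, 36–72.

BRIGHT, I. (2013): "A Short Proof that Minimal Sets of Planar Ordinary Differential Equations are Trivial," arXiv:1309.3294.

EVANS, G. W., AND S. HONKAPOHJA (1994): "On the Local Stability of Sunspot Equilibria under Adaptive Learning Rules," *Journal of Economic Theory*, 64, 142–161.

KUSHNER, H. J., AND G. G. YIN (2003): *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. New York: Springer.

LJUNG, L. (1975): "Theorems for the Asymptotic Analysis of Recursive Stochastic Algorithms," Report 7522, Department of Automatic Control, Lund Institute of Technology.

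——— (1977): "Analysis of Recursive Stochastic Algorithms," *IEEE Transactions on Automatic Control*, 22, 551–575.

OLECH, C. (1963): "On the Global Stability of an Autonomous System on the Plane," *Contributions to Differential Equations*, 1, 389–400.

PEMANTLE, R. (1990): "Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations," *Annals of Probability*, 18, 698–712.

QIU, J., B. MA, A. MILZAREK, AND J. ZHANG (2026): "Stochastic Saddle Avoidance Beyond Unit Excitation and Smoothness: A Pathwise Lyapunov–Perron Framework," arXiv:2608.03001.

RAIMOND, O., AND P. TARRÈS (2023): "Non-convergence to Unstable Equilibriums for Continuous-time and Discrete-time Stochastic Processes," arXiv:2311.02978.

WOODFORD, M. (1990): "Learning to Believe in Sunspots," *Econometrica*, 58, 277–307.
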